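\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SH}{\mathcal{SH}}
\newcommand{\ee}{\mathbf{e}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the linear independence of smooth shearlets and wavelets:\\ lower frame bounds uniform in scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of compressed sensing with shearlets leads to the lower frame bounds of arbitrary finite subfamilies. Even the underlying qualitative question, whether finitely many shearlets are linearly independent, has been settled only for special generators.

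We prove that shearlets with arbitrary real scales, shears and translations are linearly independent whenever the generator is a nonzero Schwartz function with compact support, or with frequency support in a horizontal cone. For the discrete system with dilation $\diag(4,2)$, independence holds for every nonzero Schwartz generator. We also show that the positive dilates and translates of any nonzero Schwartz function on $\R^d$ are linearly independent. In none of these results can infinite smoothness be replaced by finite smoothness.

In the discrete shearlet systems covered by these results, any $s$ elements obtained from one generator have a positive lower frame bound that does not depend on their scales, orientations or positions. This bound is at least $e^{-Cs}$ for bandlimited generators, which is sharp for the classical ones, and at least $e^{-Cs^{12}}$ for compactly supported Gevrey generators. Finally, for smooth compactly supported generators, $2s$ generic noiseless Fourier samples determine every $s$-sparse discrete shearlet expansion.
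\end{abstract}

\section{Introduction}

\subsection{Finite subframes in compressed sensing}

Shearlets represent images with edges much more sparsely than wavelets do \cite{GL07}. Alberti, Felisi and G\"uleken \cite{AFG26} recently asked whether this reduces the number of Fourier measurements needed for recovery. They start from a theorem of Krahmer, Needell and Ward \cite{KNW15}, in which the redundancy of the frame enters through a localization factor. They estimate this factor in terms of the optimal lower frame bounds $A_\Delta$ of all subfamilies $\Delta$ with $s$ elements. Lower frame bounds of finite shearlet families also appear in the stable sampling rate of \cite{Ma17}.

At this point the available theory stops. The estimates of Christensen and Lindner \cite{CL01}, recalled in \cite{AFG26}, concern one-dimensional wavelets. In the bandlimited case they have the form $C^{j_0}$, where $j_0$ is the number of scales and $C$ may itself be exponentially small in the number of translates. Since $\Delta$ can contain arbitrarily fine scales, three questions arise. Are finite families of shearlets linearly independent? Can $A_\Delta$ be bounded from below in terms of $|\Delta|$ alone? Does the exponential loss really occur?

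\subsection{Linear independence of wavelets and shearlets}

The first question has a well-known counterpart for time-frequency shifts, posed by Heil, Ramanathan and Topiwala \cite{HRT96}. There, independence holds for windows supported in a half-line \cite{HRT96}, and for all windows when the shifts lie in a lattice, by a theorem of Linnell \cite{Lin99}. See \cite{TF26} for recent work on dependent configurations. After a Fourier transform in one variable, shearlets of a single scale become time-frequency shifts, so these two results cover one scale at a time.

Dilations create a new difficulty, because a refinement equation is a linear relation between different scales. Dependent systems therefore exist for both the affine and the shearlet group \cite{LPR17}. For wavelets, independence is known for Parseval wavelets \cite{BS10}, and for generators whose Fourier transform is bounded below on suitable intervals and is much smaller at higher frequencies \cite{CL01}. Daubechies and Lagarias \cite{DL91} showed that two-scale refinement equations have no nonzero solutions in $C_c^\infty$, which suggests that smoothness alone might exclude all relations. For Schwartz functions on $\R$, Bourouihiya \cite{Bou} proved this for three elements, and for any number of elements when $|\hat\psi|$ is eventually decreasing. To our knowledge, the general case has remained open. For shearlets, the closest result is due to Ma and Petersen \cite{MP15}. They prove independence for compactly supported separable cone-adapted systems built from wavelet bases, with suitable sampling constants.

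\subsection{Main contributions}

Call a nonzero Schwartz function $\psi$ on $\R^2$ \emph{confined} if $\psi$ is supported in a horizontal strip or $\hat\psi$ is supported in a horizontal cone. This includes all nonzero functions in $C_c^\infty(\R^2)$ and the classical bandlimited shearlets. We first prove the linear independence of the following families.
\begin{enumerate}
\item All positive dilates and translates of any nonzero Schwartz function on $\R^d$ (\Cref{thm:wavelets}).
\item All shearlets of a confined generator, with arbitrary real parameters (\Cref{thm:continuous}).
\item The discrete shearlets with dilation $\diag(4,2)$ of any nonzero Schwartz generator, for all sampling constants (\Cref{thm:lattice}). This is an analogue of Linnell's theorem for smooth shearlets.
\end{enumerate}
No separability, multiresolution structure or frame property is assumed. All three statements fail for suitable compactly supported generators of any finite smoothness (\Cref{rem:splines}).

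We then answer the other two questions. In the discrete systems covered by items 2 and 3,
\[
A_s=\inf_{|\Delta|\le s}A_\Delta>0\qquad\text{for every }s,
\]
where $\Delta$ ranges over all scales, shears and translations (\Cref{thm:uniform}). For every nonzero bandlimited generator we have $A_s\ge e^{-Cs}$, and for the classical ones $A_s$ does decay exponentially (\Cref{thm:bandlimited}). For nonzero compactly supported generators in a Gevrey class we have $A_s\ge e^{-Cs^{12}}$ (\Cref{thm:gevrey}).

These bounds concern the system of one generator. Thus they apply to the full shearlet system, and to each cone of a cone-adapted system. Two different cones can share an element, so independence of their union requires some assumption. We show that it holds after a generic translation of the cones (\Cref{cor:cones}). As a consequence of independence, for generators in $C_c^\infty$ exactly $2s$ noiseless Fourier samples are needed to identify $s$-sparse expansions (\Cref{cor:samples}). This is a statement about uniqueness, not about stable recovery.

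The proofs of independence share one idea. A linear relation expresses the generator at a given frequency through its values at higher frequencies, and this can be iterated. Each step inverts an operator whose inverse is unbounded. We show that $n$ steps nevertheless cost only a factor $e^{Cn}$, which the decay of a Schwartz function overcomes. For arbitrary parameters we use a counting argument modeled on the theory of greedy lattice animals \cite{CGGK93}. For arbitrary generators we count small singular values by means of a determinant, a device used in \cite{CS83,Luck94}. The main analytic input is Nazarov's form of Tur\'an's lemma \cite{Naz94}.

\subsection{Structure of the paper}

\Cref{sec:setting} fixes the notation and collects the estimates for exponential polynomials. Linear independence is proved in \Cref{sec:independence}, and the lower frame bounds in \Cref{sec:bounds}. \Cref{sec:conclusions} lists the questions that remain open.

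\section{Shearlets and exponential polynomials}\label{sec:setting}

We write $\ee(t)=\exp(-2\pi\mathrm{i}t)$ and $\hat f(\xi)=\int f(x)\ee(\langle\xi,x\rangle)\,dx$. Lebesgue measure and cardinality are both denoted by $|\cdot|$. Boxes and cubes have sides parallel to the axes. An indexed family is \emph{linearly independent} if each of its finite subfamilies is.

\subsection{Shearlet setting}

For $a>0$ and $b\in\R$, let
\[
D_a=\begin{pmatrix}a&0\\0&\sqrt a\end{pmatrix},\qquad
B_b=\begin{pmatrix}1&b\\0&1\end{pmatrix},
\]
so that $D_aB_b=B_{\sqrt a\,b}D_a$. The affine maps $\lambda(x)=B_bD_ax+t$ form the shearlet group, which acts unitarily on $L^2(\R^2)$ by
\[
\psi_\lambda=\psi_{a,b,t}=a^{-3/4}\,\psi\circ\lambda^{-1}.
\]

\begin{definition}
Fix $c_1,c_2>0$ and let $M_c=\diag(c_1,c_2)$. The \emph{discrete shearlet system} $\SH(\psi)$ consists of the functions
\[
\psi_{j,\ell,k}(x)=2^{3j/4}\psi(B_{-\ell}D_{2^j}x-M_ck),\qquad j,\ell\in\Z,\ k\in\Z^2.
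\]
The subfamily with $j$ even, whose dilation matrix is $\diag(4,2)$, is denoted by $\SH_4(\psi)$.
\end{definition}

The horizontal cone of the system in \cite{AFG26} is the subfamily of $\SH(\psi)$ with $j\ge0$ and $|\ell|\le\lceil2^{j/2}\rceil$. The convention of $\SH_4(\psi)$ is that of \cite{GL07}.

\begin{definition}
For a family $\Psi=\{\psi_i\}_i$ in $L^2$ and $s\in\N$, let
\[
A_s(\Psi)=\inf\Big\{\Big\|\sum_i\zeta_i\psi_i\Big\|_2^2:\ \|\zeta\|_2=1,\ |\supp\zeta|\le s\Big\}.
\]
\end{definition}

If $\Psi$ is linearly independent, the optimal lower frame bound $A_\Delta$ of a finite subfamily, as a frame for its span, is the smallest eigenvalue of its Gram matrix. In that case $A_s(\Psi)=\inf_{|\Delta|\le s}A_\Delta$.

\begin{definition}
A nonzero Schwartz function $\psi$ on $\R^2$ is \emph{confined} if, for some $R>0$, one of the following holds:
\begin{itemize}
\item[(S)] $\psi(x)=0$ whenever $|x_2|>R$;
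\item[(F)] $\hat\psi(\xi)=0$ whenever $|\xi_2|>R|\xi_1|$.
\end{itemize}
\end{definition}

\subsection{A normal form}\label{sec:normal}

The two cases can be treated together. For $\xi,x\in\R$ with $\xi\ne0$, set
\[
U_Sf(\xi,x)=\int_\R f(x_1,x)\,\ee(\xi x_1)\,dx_1,\qquad
U_Ff(\xi,x)=|\xi|^{1/2}\hat f(\xi,\xi x).
\]
Both operators are unitary on $L^2(\R^2)$. Let $U$ be either of them, and call $F=U\psi$ the \emph{profile} of $\psi$. A change of variables gives
\begin{equation}\label{eq:normal}
U\psi_{a,b,t}(\xi,x)=a^{1/4}\,\ee\big(\xi(u+vx)\big)\,F\Big(a\xi,\frac{x-w}{\sqrt a}\Big),
\end{equation}
where $(u,v,w)=(t_1-bt_2,b,t_2)$ for $U_S$, and $(u,v,w)=(t_1,t_2,-b)$ for $U_F$. In both cases $(b,t)\mapsto(u,v,w)$ is a bijection of $\R^3$.

If $\psi$ is a Schwartz function, then $F$ is continuous and $\sup_x|F(\xi,x)|$ decays faster than any power of $|\xi|$. For a confined generator we take $U=U_S$ in case (S) and $U=U_F$ in case (F). Then $F(\xi,x)=0$ for $|x|>R$.

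For the discrete system we group together the elements that differ only by the exponential factor in \eqref{eq:normal}. The \emph{node} of $\psi_{j,\ell,k}$ is $\nu=(j,n)$, with $n=k_2$ for $U_S$ and $n=-\ell$ for $U_F$. Put $\varrho=c_2$ in the first case, $\varrho=1$ in the second, and
\[
h_\nu(\xi,x)=(2^{-j}\xi,\ 2^{j/2}x-\varrho n).
\]
A finite sum $g=\sum\zeta_{j,\ell,k}\psi_{j,\ell,k}$ then satisfies
\[
Ug=\sum_\nu2^{-j/4}(P_\nu F)\circ h_\nu,\qquad P_\nu(\xi,x)=p_\nu(\xi,\xi x),
\]
where, for $U_S$ and $U_F$ respectively,
\begin{equation}\label{eq:pnu}
p_\nu(\xi,\eta)=\sum_{\ell,k_1}\zeta_{j,\ell,(k_1,n)}\,\ee\big((c_1k_1+c_2n\ell)\xi+\ell\eta\big),
\qquad
p_\nu(\xi,\eta)=\sum_k\zeta_{j,-n,k}\,\ee(c_1k_1\xi+c_2k_2\eta).
\end{equation}
Let $s_\nu$ be the number of nonzero coefficients at the node $\nu$, and let $m_\nu$ be the sum of their moduli. Thus $|P_\nu|\le m_\nu$. We only consider nodes with $s_\nu\ge1$.

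In the coordinates of a chosen node $\nu_*=(j_*,n_*)$, the function $g$ becomes
\begin{equation}\label{eq:G}
G(z)=\sum_\nu2^{(j_*-j)/4}(P_\nu F)(z_\nu),\qquad
z_\nu=\big(2^{j_*-j}\xi,\ 2^{(j-j_*)/2}(x+\varrho n_*)-\varrho n\big).
\end{equation}
Here $z=(\xi,x)$, $z_\nu=h_\nu h_{\nu_*}^{-1}z$ and $G=2^{j_*/4}(Ug)\circ h_{\nu_*}^{-1}$. We have $\|G\|_2=\|g\|_2$, and the term with index $\nu$ has $L^2$ norm at most $m_\nu\|\psi\|_2$.

\subsection{Small values of exponential polynomials}

An \emph{exponential polynomial} with $\sigma$ terms is a function $p(z)=\sum_{l=1}^\sigma\zeta_l\,\ee(\langle t_l,z\rangle)$ on $\R^d$, with distinct $t_l\in\R^d$. It vanishes identically only if all $\zeta_l$ vanish. For $d=1$, Nazarov \cite{Naz94} proved that
\[
\sup_I|p|\le\Big(\frac{C_N|I|}{|E|}\Big)^{\sigma-1}\sup_E|p|
\]
for every bounded interval $I$ and every $E\subseteq I$ of positive measure, where $C_N\ge1$ is an absolute constant. We need the following standard extension.

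\begin{lemma}\label{lem:nazarov}
Let $p\ne0$ be an exponential polynomial on $\R^d$ with $\sigma$ terms. For every closed box $B$ and every $\theta>0$,
\begin{equation}\label{eq:nazarov}
\big|\{z\in B:|p(z)|\le\theta^\sigma\max_B|p|\}\big|\le C_Nd\,\theta\,|B|.
\end{equation}
Moreover, there is $C_p>0$ such that, for every unit cube $Q$ and every $\varepsilon>0$,
\begin{equation}\label{eq:sublevel}
|\{z\in Q:|p(z)|\le\varepsilon\}|\le C_p\,\varepsilon^{1/\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:nazarov} we may assume $\theta<1$. Take a segment joining a maximum point of $|p|$ in $B$ to $\partial B$. By Nazarov's inequality, the set in \eqref{eq:nazarov} occupies a fraction at most $C_N\theta$ of this segment. Integration in polar coordinates gives \eqref{eq:nazarov}.

Translating $p$ does not change the moduli of its coefficients. Since all norms on a finite-dimensional space are equivalent, $\max_Q|p|$ is bounded below uniformly in $Q$. Hence \eqref{eq:sublevel} follows.
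\end{proof}

For $X\ge1$, let $\Omega_X=\{(\xi,x):1/X\le|\xi|\le X,\ |x|\le X\}$.

\begin{lemma}\label{lem:node}
There is $X_0=X_0(c_1,c_2)$ with the following property. If $X\ge X_0$ and $E\subseteq\Omega_X$ has positive measure, then, for every node $\nu$,
\[
|P_\nu|\ge m_\nu\,(|E|/X^5)^{s_\nu}
\]
on a subset of $E$ of measure at least $|E|/2$.
\end{lemma}

\begin{proof}
The map $(\xi,x)\mapsto(\xi,\xi x)$ sends $\Omega_X$ injectively into $B=[-X,X]\times[-X^2,X^2]$, with Jacobian at least $1/X$ in modulus. The exponentials in \eqref{eq:pnu} are orthogonal on $[0,1/c_1]\times[0,1]$ and on $[0,1/c_1]\times[0,1/c_2]$, respectively. For large $X$ these rectangles lie in $B$, so that
\[
\max_B|p_\nu|\ge m_\nu/\sqrt{s_\nu}\ge2^{-s_\nu}m_\nu.
\]
By \eqref{eq:nazarov} with $\theta=2|E|/X^5$, the claimed inequality fails on a subset of $\Omega_X$ of measure at most $16C_N|E|/X$. This is at most $|E|/2$ for $X\ge32C_N$.
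\end{proof}

\section{Linear independence}\label{sec:independence}

\subsection{An abstract vanishing result}

Fix $\gamma_1,\dots,\gamma_d>0$ and let $\delta_a=\diag(a^{\gamma_1},\dots,a^{\gamma_d})$. Fix also $a_1,\dots,a_r>1$, with $r\ge1$, and an exponential polynomial $p\ne0$ on $\R^d$. We write $\underline a=\min_ia_i$ and $a^\alpha=a_1^{\alpha_1}\cdots a_r^{\alpha_r}$ for $\alpha\in\N_0^r$.

A \emph{path} of length $n$ is a sequence $0=\alpha^{(0)},\dots,\alpha^{(n-1)}$ in $\N_0^r$ whose increments are coordinate vectors. The cost of dividing by $p$ along the worst path is
\[
Y_n(z)=\max_{\text{paths}}\ \sum_{i=0}^{n-1}\log^+\frac1{|p(\delta_{a^{\alpha^{(i)}}}z)|}.
\]
The next lemma shows that this cost is linear in $n$, although there are exponentially many paths.

\begin{lemma}\label{lem:paths}
For almost every $z\in\R^d$ we have $\liminf_{n\to\infty}Y_n(z)/n<\infty$.
\end{lemma}

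\begin{proof}
By Fatou's lemma, it suffices to show that $\int_QY_n\le Cn$ for every unit cube $Q$. Let $p$ have $\sigma$ terms. For $k\ge1$, let $Z_k=\{|p|\le e^{-k}\}$. Let $N_k(z)$ be the largest number of indices $i$ with $\delta_{a^{\alpha^{(i)}}}z\in Z_k$ along a path of length $n$; we call such indices \emph{visits}. Then
\begin{equation}\label{eq:layers}
Y_n\le n+\sum_{k\ge1}N_k.
\end{equation}

We first show that well-separated visits are almost independent. Let $B$ be a box with all sides at least $1$, and consider the cubes of the grid $e^{-k}\Z^d$ that meet $B\cap Z_k$. Since $p$ is Lipschitz, they lie in $\{|p|\le Ce^{-k}\}$. They also lie in a union of at most $4^d|B|$ unit cubes. By \eqref{eq:sublevel},
\begin{equation}\label{eq:cover}
B\cap Z_k\text{ is covered by cubes of side }e^{-k}\text{ of total volume at most }C_1e^{-k/\sigma}|B|.
\end{equation}
Choose $L\in\N$ with $\underline a^{L\gamma_i}\ge e$ for all $i$, and take numbers $b_1\ge1$ and $b_{l+1}\ge\underline a^{Lk}b_l$. Apply \eqref{eq:cover} to the box $\delta_{b_1}Q$. The map $\delta_{b_2/b_1}$ sends each of the resulting cubes to a box with all sides at least $1$, to which \eqref{eq:cover} applies again. After $m$ steps we obtain
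\begin{equation}\label{eq:independent}
\big|\{z\in Q:\delta_{b_l}z\in Z_k\text{ for }l=1,\dots,m\}\big|\le(C_1e^{-k/\sigma})^m.
\end{equation}

Suppose now that $N_k(z)>Lk(m-1)$, which forces $m\le n$. On an optimal path, keep the first visit and every $Lk$-th visit after it. This gives $m$ points of $\N_0^r$, increasing in each coordinate and at least $Lk$ steps apart, so \eqref{eq:independent} applies to them. Such a sequence is determined by $rm$ nonnegative integer increments with sum at most $n$. The number of possible sequences is therefore at most
\[
\binom{n+rm}{rm}\le\Big(\frac{2en}{m}\Big)^{rm}.
\]
With $\rho_k=2en\,(C_1e^{-k/\sigma})^{1/r}$, we get
\[
|\{z\in Q:N_k(z)>Lk(m-1)\}|\le\min\{1,(\rho_k/m)^{rm}\}.
\]
We sum over $m\ge1$. The terms with $m\le2\rho_k$ contribute at most $2\rho_k$, and each remaining term is at most $\rho_k2^{1-m}$. Hence $\int_QN_k\le4Lk\rho_k$. Since $\sum_kk\rho_k\le Cn$, the claim follows from \eqref{eq:layers}.
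\end{proof}

\begin{proposition}\label{prop:vanishing}
Let $\Omega\subseteq\R^d$ be open, with $\delta_a\Omega\subseteq\Omega$ for all $a\ge1$. Let $\Phi\colon\Omega\to\C$ be continuous, and assume that $\Phi(\delta_az)=O(a^{-K})$ as $a\to\infty$, for every $z\in\Omega$ and every $K$. Suppose that
\[
p(z)\Phi(z)+\sum_{i=1}^rp_i(z)\Phi(\delta_{a_i}z)=0,\qquad z\in\Omega,
\]
where $a_i>1$, the functions $p_i$ are bounded and $p\ne0$ is an exponential polynomial. Then $\Phi=0$.
\end{proposition}

\begin{proof}
We may assume that $r\ge1$ and $\sum_i\|p_i\|_\infty\le1$. Then $|p(z)\Phi(z)|\le\max_i|\Phi(\delta_{a_i}z)|$. Iterating $n$ times gives
\[
|\Phi(z)|\le e^{Y_n(z)}\sup_{a\ge\underline a^n}|\Phi(\delta_az)|
\]
whenever $Y_n(z)<\infty$. The supremum is $O(e^{-Kn})$ for every $K$. By \Cref{lem:paths}, for almost every $z$ the right-hand side tends to zero along a subsequence. By continuity, $\Phi=0$.
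\end{proof}

\subsection{Arbitrary parameters}

\begin{theorem}\label{thm:wavelets}
Let $\psi$ be a nonzero Schwartz function on $\R^d$. Then the family
\[
\{\psi((\cdot-t)/a):a>0,\ t\in\R^d\}
\]
is linearly independent.
\end{theorem}

\begin{proof}
The Fourier transform of a nontrivial relation has the form $\sum_ap_a(\xi)\hat\psi(a\xi)=0$, with finitely many nonzero exponential polynomials $p_a$. Let $a_0$ be the smallest dilation that occurs. We apply \Cref{prop:vanishing} with $\Omega=\R^d\setminus\{0\}$, $\delta_a=aI$ and $\Phi(\xi)=\hat\psi(a_0\xi)$. It gives $\hat\psi=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:continuous}
Let $\psi$ be confined. Then the family $\{\psi_{a,b,t}:a>0,\ b\in\R,\ t\in\R^2\}$ is linearly independent. In particular, so is $\SH(\psi)$, for all $c_1,c_2>0$.
\end{theorem}

\begin{proof}
Let $F$ be the profile of $\psi$, and let $x_0$ be the infimum of those $x$ for which $F(\cdot,x)\ne0$. This number is finite. The function in \eqref{eq:normal} vanishes for $x<w+\sqrt a\,x_0$, and we call $w+\sqrt a\,x_0$ its \emph{edge}.

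Consider a relation in which all coefficients are nonzero. Let $y$ be the smallest edge, and choose $\varepsilon>0$ so that no edge lies in $(y,y+\varepsilon)$. At the points $(\xi,y+x)$ with $0<x<\varepsilon$, only the elements with edge $y$ contribute. We obtain
\begin{equation}\label{eq:edge}
\sum_ap_a(\xi,\xi x)\,F\Big(a\xi,\ x_0+\frac{x}{\sqrt a}\Big)=0,\qquad\xi\ne0,\quad0<x<\varepsilon,
\end{equation}
where $a$ runs over the scales of these elements. Among them, $a$ determines $w$. Hence the elements of a given scale have distinct pairs $(u,v)$, and so distinct frequencies $(u+vy,v)$. Thus each $p_a$ is a nonzero exponential polynomial on $\R^2$.

Let $a_0$ be the smallest scale in \eqref{eq:edge}, and set
\[
\Omega=\{(\xi,\eta):\xi\ne0,\ 0<\eta/\xi<\varepsilon\},\qquad
\Phi(\xi,\eta)=F\Big(a_0\xi,\ x_0+\frac{\eta}{\xi\sqrt{a_0}}\Big).
\]
Then \eqref{eq:edge} reads $\sum_ap_a(z)\Phi(D_{a/a_0}z)=0$ for $z\in\Omega$. We have $D_a\Omega\subseteq\Omega$ for $a\ge1$, and $\Phi(D_az)$ decays faster than any power of $a$. By \Cref{prop:vanishing}, $\Phi=0$ on $\Omega$. Together with continuity, this gives $F(\cdot,x)=0$ for all $x<x_0+\varepsilon/\sqrt{a_0}$, contradicting the definition of $x_0$.
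\end{proof}

\subsection{Arbitrary generators}

Without a support condition there is no edge to work with. We must then invert sums of noncommuting time-frequency shifts, and we do so when these shifts lie in a lattice.

\begin{theorem}\label{thm:lattice}
Let $\psi$ be a nonzero Schwartz function on $\R^2$ and let $c_2>0$. Then the family
\[
\{\psi_{a,b,t}:a\in4^\Z,\ b\in\Q,\ t\in\R\times c_2\Q\}
\]
is linearly independent. In particular, so is $\SH_4(\psi)$, for all $c_1,c_2>0$.
\end{theorem}

\begin{proof}
Let $F=U_S\psi$, which is a Schwartz function, and suppose that there is a nontrivial relation. The parameter set is invariant under left multiplication by $D_4$ and its inverse, so we may assume that the smallest $a$ in the relation is $1$. Choose $q\in\N$ such that all its elements have $b\in q^{-1}\Z$ and $t_2\in c_2q^{-1}\Z$.

\emph{Step 1: a triangular system of relations.} For fixed $\xi\ne0$, $m\in\N_0$ and $\mu\in\Z^2$, put
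\[
f_m(x)=F(4^m\xi,2^{-m}x),\qquad
\pi(\mu)f(x)=\ee(\xi\mu_1x/q)\,f(x-c_2\mu_2/q).
\]
By \eqref{eq:normal}, the relation takes the form $\sum_{i,\mu}p_{i,\mu}(\xi)\,\pi(\mu)f_i=0$ for all $\xi\neq0$. Here $(i,\mu)$ runs over a finite subset of $\N_0\times\Z^2$, the value $i=0$ occurs, and the $p_{i,\mu}$ are nonzero exponential polynomials. We normalize them so that $\sum\|p_{i,\mu}\|_\infty\le1$. Replacing $(\xi,x)$ by $(4^m\xi,2^{-m}x)$ gives
\begin{equation}\label{eq:relations}
\sum_{i,\mu}p_{i,\mu}(4^m\xi)\,\pi(2^m\mu)f_{m+i}=0,\qquad m\in\N_0.
\end{equation}
Let $\mu^*$ be the lexicographically smallest $\mu$ that occurs with $i=0$, and let $p=p_{0,\mu^*}$. By \Cref{lem:paths} with $d=r=1$, for almost every $\xi$ there is $\kappa<\infty$ such that
\begin{equation}\label{eq:product}
\prod_{m=0}^{n-1}|p(4^m\xi)|\ge e^{-\kappa n}\qquad\text{for infinitely many }n.
\end{equation}
We fix such a $\xi\neq0$ and prove that $f_0=0$. This implies $F=0$, which is a contradiction.

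Let $e_{m,\omega}$ denote the canonical basis of $\ell^2(\N_0\times\Z^2)$, and define $\Theta e_{m,\omega}=\pi(\omega)f_m$. The standard bound for Gabor synthesis operators \cite[Proposition 6.2.2]{Gro01} yields
\[
\Big\|\sum_\omega\zeta_\omega\pi(\omega)f\Big\|_2\le C\,\|\zeta\|_2\,\sup_x(1+|x|)^2|f(x)|,
\]
with $C$ depending only on $\xi$, $q$ and $c_2$. For $f=f_m$ the supremum is $O(e^{-Km})$ for every $K$. Therefore $\Theta$ is bounded, and the norm $\tau_n$ of its restriction to the indices $m\ge n$ is $O(e^{-Kn})$ for every $K$.

Recall that $\pi(\omega)\pi(\mu)$ is a unimodular multiple of $\pi(\omega+\mu)$. Applying $\pi(\omega-2^m\mu^*)$ to \eqref{eq:relations}, we find $\Theta Te_{m,\omega}=0$, where
\[
Te_{m,\omega}=\sum_{i,\mu}\epsilon_{m,\omega,i,\mu}\,p_{i,\mu}(4^m\xi)\,e_{m+i,\ \omega+2^m(\mu-\mu^*)},\qquad|\epsilon_{m,\omega,i,\mu}|=1.
\]
For each $(i,\mu)$ the map on indices is injective, so $\|T\|\le1$. By the choice of $\mu^*$, the operator $T$ is triangular in the lexicographic order of $\N_0\times\Z^2$. Its diagonal entry at $(m,\omega)$ has modulus $|p(4^m\xi)|$.

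\emph{Step 2: counting dimensions.} Fix $K>0$, an integer $n$ as in \eqref{eq:product}, and $N\in\N$. Let $\Lambda=\{1,\dots,N\}^2$ and $I=\{0,\dots,n-1\}\times\Lambda$, and let $T_I$ be the submatrix of $T$ with rows and columns in $I$. Then
\[
\|T_I\|\le1,\qquad|\det T_I|\ge e^{-\kappa nN^2}.
\]
Consequently $T_I$ is invertible, and at most $\kappa N^2/K$ of its singular values are smaller than $e^{-Kn}$. This count does not depend on $n$.

Call $(m,\omega)\in I$ a boundary index if $\omega+2^m(\mu-\mu^*)\notin\Lambda$ for some $\mu$ in the relation. There are at most $C_nN$ boundary indices, with $C_n$ independent of $N$. Let $V\subseteq\C^I$ consist of the vectors that vanish at the boundary indices and are orthogonal to the right singular vectors of the small singular values. For $y\in V$ we have $Ty=T_Iy+y'$, where $y'$ is supported in $\{m\ge n\}$ and $\|y'\|_2\le\|y\|_2$. Since $\Theta Ty=0$,
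\[
\|\Theta T_Iy\|_2\le\tau_n\|y\|_2\le\tau_ne^{Kn}\|T_Iy\|_2.
\]
Thus $\Theta$ has norm at most $\tau_ne^{Kn}$ on $T_IV$, whose codimension in $\C^I$ is at most $\kappa N^2/K+C_nN$.

The intersection of $T_IV$ with $\C^{\{0\}\times\Lambda}$ has at most the same codimension in $\C^{\{0\}\times\Lambda}$. On the other hand, the restriction of $\Theta$ to $\C^{\{0\}\times\Lambda}$ has squared Hilbert--Schmidt norm $N^2\|f_0\|_2^2$. It follows that
\[
\|f_0\|_2^2\le\tau_n^2e^{2Kn}+\|\Theta\|^2\Big(\frac\kappa K+\frac{C_n}N\Big).
\]
We let $N\to\infty$, then $n\to\infty$ along the sequence in \eqref{eq:product}, and finally $K\to\infty$. This gives $f_0=0$.
\end{proof}

\begin{remark}\label{rem:splines}
Finite smoothness is not enough in Theorems \ref{thm:wavelets}--\ref{thm:lattice}. Let $N_r$ be the cardinal B-spline of order $r$, and let $0\le m\le r-2$. The function
\[
\psi(x)=N_r^{(m)}(x_1)N_r(x_2)
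\]
is compactly supported, is of class $C^{r-m-2}$, and has $m$ vanishing moments in $x_1$. Both factors satisfy finite refinement equations with dilations $2$ and $4$. Hence $\psi$ is a finite combination of the functions $\psi(D_4\cdot-k)$, $k\in\Z^2$. So $\SH_4(\psi)$ is dependent whenever $1/c_1$ and $1/c_2$ are integers. Tensor products of B-splines give the corresponding examples for wavelets.
\end{remark}

\subsection{Cone-adapted systems and Fourier samples}

A cone-adapted system has three parts. The first, $\Psi_0$, consists of the lattice translates of a scaling function. The second, $\Psi_1$, is a subfamily of $\SH(\psi)$. The third, $\Psi_2$, is obtained from $\Psi_1$ by exchanging the variables. If $\psi(x_1,x_2)=\psi(x_2,x_1)$, then $\psi$ itself can belong to both $\Psi_1$ and $\Psi_2$. The next result shows that such coincidences are exceptional.

\begin{corollary}\label{cor:cones}
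Let the scaling function and $\psi$ be nonzero Schwartz functions. Assume that $\psi$ is confined or that $\Psi_1\subseteq\SH_4(\psi)$. Then, for almost every $(y_0,y_2)\in\R^2\times\R^2$, the family
\[
\Psi_0(\cdot-y_0)\cup\Psi_1\cup\Psi_2(\cdot-y_2)
\]
is linearly independent.
\end{corollary}

\begin{proof}
Each part is independent, by Theorems \ref{thm:wavelets}--\ref{thm:lattice}. Fix a set of $n$ indices. As $|y_0|$, $|y_2|$ and $|y_0-y_2|$ tend to infinity, the inner products between different parts tend to zero. Hence the $n$ functions are independent for some $(y_0,y_2)$. For this pair, we can choose $n$ frequencies at which the matrix of their Fourier transforms is invertible. With the frequencies fixed, the determinant of this matrix is a nonzero exponential polynomial in $(y_0,y_2)$, so it vanishes only on a null set. There are countably many finite sets of indices, and the claim follows.
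\end{proof}

\begin{corollary}\label{cor:samples}
Let $\Psi=\SH(\psi)$ with $0\ne\psi\in C_c^\infty(\R^2)$, or let $\Psi$ be an independent family from \Cref{cor:cones} with compactly supported generators. For almost every $(\xi_1,\dots,\xi_{2s})\in(\R^2)^{2s}$, the map
\[
g\mapsto(\hat g(\xi_1),\dots,\hat g(\xi_{2s}))
\]
is injective on the set of linear combinations of $s$ elements of $\Psi$. No choice of $2s-1$ frequencies has this property.
\end{corollary}

\begin{proof}
Let $\phi_1,\dots,\phi_{2s}$ be distinct elements of $\Psi$. The determinant $\det(\hat\phi_i(\xi_l))$ is real analytic in the frequencies, and by independence it is not identically zero. Outside a countable union of null sets, all these determinants are nonzero, which gives injectivity.

With $2s-1$ frequencies, some nontrivial combination of $\phi_1,\dots,\phi_{2s}$ has vanishing samples. By independence, it is the difference of two distinct $s$-term expansions.
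\end{proof}

\section{Lower frame bounds for finite families of shearlets}\label{sec:bounds}

In this section, constants may depend on $\psi$, $c_1$ and $c_2$.

\subsection{Uniformity in scale, orientation and position}

\begin{theorem}\label{thm:uniform}
Let $\Psi=\SH(\psi)$ with $\psi$ confined, or $\Psi=\SH_4(\psi)$ with $\psi$ any nonzero Schwartz function. Then $A_s(\Psi)>0$ for every $s\in\N$.
\end{theorem}

\begin{proof}
We need two observations. First, $\psi_\lambda\to0$ weakly when $\lambda$ leaves every compact subset of the shearlet group. By density, it suffices to check that $\langle f_\lambda,g\rangle\to0$ when $\hat f$ and $\hat g$ are continuous with compact support in $\{\xi_1\ne0\}$. This inner product vanishes unless $(a,b)$ lies in a compact set, and in that case the Riemann--Lebesgue lemma applies as $|t|\to\infty$.

Second, let $\lambda$ and $\lambda'$ correspond to distinct indices $(j,\ell,k)$ and $(j',\ell',k')$. Then $\lambda^{-1}\lambda'$ has parameters
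\begin{equation}\label{eq:relative}
a=2^{j-j'},\qquad b=\sqrt a\,\ell'-\ell,\qquad t_2=c_2(\sqrt a\,k_2'-k_2),
\end{equation}
and $t=M_c(k'-k)$ if $a=1$ and $b=0$. Thus $\lambda^{-1}\lambda'$ stays outside a fixed neighborhood of the identity.

Suppose that $A_s(\Psi)=0$. Then there are unit vectors $\zeta^{(n)}\in\C^s$ and distinct parameters $\lambda_1^{(n)},\dots,\lambda_s^{(n)}$ of $\Psi$ such that $\sum_i\zeta_i^{(n)}\psi_{\lambda_i^{(n)}}\to0$. After passing to a subsequence and relabeling, we may assume that $\zeta^{(n)}\to\zeta$ with $\zeta_1\ne0$. We may also assume that each sequence $\mu_i^{(n)}=(\lambda_1^{(n)})^{-1}\lambda_i^{(n)}$ either converges to some $\mu_i$ or leaves every compact set.

By unitarity, $\sum_i\zeta_i^{(n)}\psi_{\mu_i^{(n)}}\to0$. Taking weak limits, we get $\sum\zeta_i\psi_{\mu_i}=0$, where the sum is over the convergent sequences and includes $i=1$. By the second observation the $\mu_i$ are distinct. For confined $\psi$ this contradicts \Cref{thm:continuous}. For $\SH_4(\psi)$ we have $a\in4^\Z$ in \eqref{eq:relative}, and $\Z+\sqrt a\,\Z$ is a discrete subset of $\Q$. Hence the parameters $a$, $b$ and $t_2$ of a convergent sequence are eventually constant, and the relation contradicts \Cref{thm:lattice}.
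\end{proof}

\begin{remark}\label{rem:localization}
Let $\{\psi_i\}_i$ be a subfamily of such a $\Psi$, with analysis operator $D$, and assume that $C_\Psi=\sup_i\sum_l|\langle\psi_i,\psi_l\rangle|<\infty$. If $g=\sum\zeta_i\psi_i$ has $s$ terms, then $\|Dg\|_1\le C_\Psi\sqrt s\,\|\zeta\|_2$. The localization factor of \cite{KNW15,AFG26}, which is the supremum of $\|Dg\|_1/(\sqrt s\,\|g\|_2)$ over such $g$, therefore satisfies
\[
\eta_{s,D}\le C_\Psi A_s(\Psi)^{-1/2}<\infty.
\]
No restriction on the finest scale is needed.
\end{remark}

\subsection{Bandlimited shearlets}

For bandlimited generators, the nodes can be removed one at a time, starting from the highest frequencies, as in \cite{CL01}. Each node costs a factor that is exponential in its own number of terms, so the total loss depends only on $s$.

\begin{theorem}\label{thm:bandlimited}
Let $0\ne\psi\in L^2(\R^2)$, and let $\hat\psi$ have compact support. Then there is $C>0$ such that
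\[
A_s(\SH(\psi))\ge e^{-Cs},\qquad s\in\N.
\]
If moreover $\supp\hat\psi\subseteq\{\varepsilon\le c_1|\xi_1|\le1-\varepsilon\}$ for some $\varepsilon\in(0,1/2)$, then
\[
A_s(\SH(\psi))\le s\,\cos^{2s-2}(\pi\varepsilon)\,\|\psi\|_2^2.
\]
\end{theorem}

\begin{proof}
Let $F=U_F\psi$. Let $\xi_0$ be the essential supremum of $|\xi|$ on $\{F\ne0\}$, and let $x_0$ be the essential supremum of $x$ on $\{F\ne0,\ |\xi|>\xi_0/2\}$. Both are finite. Fix a set $E$ of positive measure in $\{|\xi|>\xi_0/2,\ x>x_0-1\}$ on which $|F|$ is bounded away from zero, with $E\subseteq\Omega_X$ for some $X\ge X_0$.

Let $g$ have at most $s$ terms, and order its nodes lexicographically. Write \eqref{eq:G} for a node $\nu_*$, and let $z\in E$. If $j<j_*$, the first coordinate of $z_\nu$ exceeds $\xi_0$ in modulus. If $j=j_*$ and $n<n_*$, the first coordinate is unchanged and the second exceeds $x_0$. Hence all terms with $\nu<\nu_*$ vanish almost everywhere on $E$. Taking norms in $L^2(E)$ and using \Cref{lem:node}, we obtain
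\[
m_{\nu_*}\le e^{C_1s_{\nu_*}}\Big(\|g\|_2+\sum_{\nu>\nu_*}m_\nu\Big).
\]
Adding $m_{\nu_*}$ to the bracket therefore multiplies it by at most $e^{(C_1+1)s_{\nu_*}}$. Going through the nodes from the last to the first gives $\|\zeta\|_2\le\sum_\nu m_\nu\le e^{(C_1+1)s}\|g\|_2$, which proves the lower bound.

For the upper bound, take
\[
g(x)=2^{1-s}\sum_{k=0}^{s-1}\binom{s-1}k\psi(x_1-c_1k,x_2).
\]
The coefficients sum to $1$, so $\|\zeta\|_2^2\ge1/s$. Moreover, $|\hat g|=|\cos(\pi c_1\xi_1)|^{s-1}|\hat\psi|\le\cos^{s-1}(\pi\varepsilon)\,|\hat\psi|$.
\end{proof}

The classical generator of \cite{GL07} satisfies the support condition with $c_1=1$ and $\varepsilon=1/16$. So the exponential loss suspected in \cite{AFG26} does occur for uniform translates, while the number of scales causes no further loss.

\subsection{Compactly supported shearlets}

When $\psi$ has compact support, all scales interact at every frequency, and no node can be isolated. We instead choose a weight for which one node dominates. If $g$ were very small, the weighted profile would then have to take larger and larger values.

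\begin{theorem}\label{thm:gevrey}
Let $\psi$ be confined, and assume that its profile satisfies $|F(\xi,x)|\le C_Fe^{-|\xi|^\gamma}$ for some $C_F,\gamma>0$. Then there is $C>0$ such that
\[
A_s(\SH(\psi))\ge e^{-Cs^{12}},\qquad s\in\N.
\]
\end{theorem}

The hypothesis holds for every nonzero $\psi\in C_c^\infty(\R^2)$ in a Gevrey class. Indeed, if $\|\partial_1^n\psi\|_\infty\le C^{n+1}(n!)^\sigma$ for all $n$, integration by parts gives the required decay for any $\gamma<1/\sigma$.

\begin{proof}
We may assume $C_F=1$. Let $g$ have at most $s$ terms, normalized so that $\max_\nu m_\nu=1$. Put $S=C_0s$, where $C_0\ge\max\{2,4R/\varrho\}$ is a large constant. The inequalities below hold once $C_0$ is large enough, and the other constants do not depend on $C_0$. Since $\|\zeta\|_2\le s$, it suffices to show that $\|g\|_2\ge2^{-2S^{12}}$.

\emph{Step 1: choice of a dominant node.} We use the following fact twice. Given at most $S$ affine functions with distinct integer slopes, every interval of length $2SL$ contains a point at which one of them exceeds all the others by at least $L$. Indeed, one function is maximal on a subinterval of length $2L$, and the midpoint of that subinterval has this property.

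For each scale $j$ of $g$, let $m(j)=\max_nm_{(j,n)}$. Split the scales into blocks by cutting wherever two consecutive ones differ by more than $S$. Each block has diameter at most $S^2$. Number the blocks from coarse to fine, and let $M_l$ be the largest $m(j)$ in the $l$-th block. Choose the block $\mathcal B$ that maximizes $2^{lS^{11}}M_l$, and denote its $M_l$ by $M$. Then
\begin{equation}\label{eq:block}
M\ge2^{-S^{12}},\qquad m_\nu\le2^{-S^{11}}M\quad\text{for all nodes in finer blocks}.
\end{equation}

Apply the fact to the functions $\beta\mapsto\log_2m(j)+(\beta-\frac14)j$, $j\in\mathcal B$. We get $\beta\in[S^8,9S^8]$ and $j_*\in\mathcal B$ with
\begin{equation}\label{eq:scale}
m(j)\,2^{(\beta-1/4)(j-j_*)}\le2^{-4S^7}m(j_*),\qquad j\in\mathcal B\setminus\{j_*\}.
\end{equation}
In particular, $m(j_*)\ge2^{-9S^{10}}M$.

Next, split the nodes $(j_*,n)$ into groups by cutting wherever two consecutive values of $n$ differ by more than $2R/\varrho$. Take a group $\mathcal G$ in which $m(j_*)$ is attained; its diameter is at most $S$. Apply the fact to the functions $\alpha\mapsto\log_2m_{(j_*,n)}+\alpha n$ for the nodes of $\mathcal G$. We get $\alpha\in[0,2S^6]$ and $\nu_*=(j_*,n_*)\in\mathcal G$ such that, with $m_*=m_{\nu_*}$,
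\begin{equation}\label{eq:row}
m_\nu\,2^{\alpha(n-n_*)}\le2^{-S^5}m_*,\qquad\nu=(j_*,n)\in\mathcal G\setminus\{\nu_*\}.
\end{equation}
It follows that
\begin{equation}\label{eq:pivot}
m_*\ge2^{-2S^7}m(j_*)\ge2^{-10S^{10}}M.
\end{equation}

\emph{Step 2: the weighted profile.} Define
\[
W(\xi,x)=|\xi|^\beta\,2^{\alpha x/\varrho},\qquad H=W|F|,\qquad\mu(\tau)=|\{H\ge\tau\}|.
\]
For $|x|\le R$ we have $(|\xi|/2)^\beta\le W\le(2|\xi|)^\beta$. Fix $\varepsilon_0\in(0,1)$, depending only on $F$, such that $\{|F|\ge\varepsilon_0,\ |\xi|\ge\varepsilon_0\}$ has measure at least $\varepsilon_0$. With $\varepsilon_1=\varepsilon_0^2/2$ and $\tau_0=\varepsilon_1^\beta$, we get $\mu(\tau_0)\ge\varepsilon_0$.

Conversely, if $H(z)\ge\tau_0$, then $|x|\le R$ and $|\xi|^\gamma\le\beta\log(2|\xi|/\varepsilon_1)$. Setting $X=S^{17/\gamma}$, we conclude that every such $z$ satisfies
\begin{equation}\label{eq:range}
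|\xi|\ge\varepsilon_1/2,\qquad z\in\Omega_X,\qquad H(z)\le W(z)\le2^{CS^8\log S}\tau_0.
\end{equation}

\emph{Step 3: the other nodes.} Let $H(z)\ge\tau_0$, and consider the terms of \eqref{eq:G}. For a node $\nu\ne\nu_*$ with scale in $\mathcal B$, we claim that
\begin{equation}\label{eq:near}
2^{(j_*-j)/4}m_\nu W(z)|F(z_\nu)|\le2^{-S^5}m_*H(z_\nu).
\end{equation}
We may assume $F(z_\nu)\ne0$, so that both $z$ and $z_\nu$ lie in the strip $|x|\le R$. If $j=j_*$, this forces $|n-n_*|\le2R/\varrho$, and so $\nu\in\mathcal G$. In this case $W(z)/W(z_\nu)=2^{\alpha(n-n_*)}$, and \eqref{eq:near} follows from \eqref{eq:row}. If $j\ne j_*$, then
\[
W(z)/W(z_\nu)\le2^{\beta(j-j_*)+2\alpha R/\varrho}\le2^{\beta(j-j_*)+S^7},
\]
and \eqref{eq:near} follows from \eqref{eq:scale} and \eqref{eq:pivot}.

A term of \eqref{eq:G} from a finer block has modulus at most $2^{-S^{11}}M$, by \eqref{eq:block}. For a term from a coarser block we have $i=j_*-j>S$. By \eqref{eq:range}, its modulus is at most
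\[
2^{i/4}\exp\big(-(\varepsilon_12^{i-1})^\gamma\big)\le2^{-S^{13}}\le2^{-S^{11}}M.
\]
By \eqref{eq:pivot}, all the terms outside $\mathcal B$ together contribute at most $2^{-S^{10}}m_*$.

Assume now, for a contradiction, that $\|g\|_2\le2^{-2S^{10}}m_*$. Then $|G|\le2^{-S^{10}}m_*$ outside a set $E'$ of measure at most $2^{-2S^{10}}$. We multiply \eqref{eq:G} by $W(z)$ and use \eqref{eq:range} and \eqref{eq:near}. This gives
\begin{equation}\label{eq:master}
|P_{\nu_*}(z)|\,H(z)\le2^{-S^5}m_*\Big(\tau_0+\sum_{\nu\ne\nu_*}H(z_\nu)\Big),\qquad z\in\{H\ge\tau_0\}\setminus E'.
\end{equation}

\emph{Step 4: growth of the level sets.} Suppose that $\tau\ge\tau_0$ and $\mu(\tau)\ge2^{-S^{7/2}}$. By \Cref{lem:node}, on at least half of the set $\{H\ge\tau\}\subseteq\Omega_X$ we have
\[
|P_{\nu_*}|\ge m_*\big(2^{-S^{7/2}}X^{-5}\big)^S\ge2^{-S^5/4}m_*.
\]
After removing $E'$, a set of measure at least $\mu(\tau)/4$ remains. At each of its points, \eqref{eq:master} gives a node $\nu$ with $H(z_\nu)\ge2^{S^5/2}\tau$. One and the same node works on a subset of measure at least $\mu(\tau)/(4s)$. There both $z$ and $z_\nu$ lie in $\Omega_X$, so $2^{|j-j_*|}\le X^2$. Hence the affine map $z\mapsto z_\nu$ has Jacobian $2^{(j_*-j)/2}\ge1/X$, and
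\[
\mu\big(2^{S^5/2}\tau\big)\ge\frac{\mu(\tau)}{4sX}.
\]

Starting from $\tau_0$, we can repeat this step $N=\lceil S^{13/4}\rceil$ times, because $\varepsilon_0(4sX)^{-N}\ge2^{-S^{7/2}}$. It follows that $H\ge2^{S^{33/4}/2}\tau_0$ on a set of positive measure, which contradicts \eqref{eq:range}. Therefore, by \eqref{eq:pivot} and \eqref{eq:block},
\[
\|g\|_2>2^{-2S^{10}}m_*\ge2^{-12S^{10}-S^{12}}\ge2^{-2S^{12}}.\qedhere
\]
\end{proof}

The upper bound in \Cref{thm:bandlimited} uses a single scale. For compactly supported generators on the integer lattice, a fixed finite range of scales and shears cannot produce such a loss.

\begin{proposition}\label{prop:polynomial}
Let $0\ne\psi\in C_c^\infty(\R^2)$ and $c_1=c_2=1$. Let $\Psi$ consist of the elements of $\SH_4(\psi)$ with $0\le j\le j_0$ and $|\ell|\le2^{j/2}$. Then there are $C,q>0$, depending on $\psi$ and $j_0$, such that $A_s(\Psi)\ge C^{-1}s^{-q}$ for all $s$.
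\end{proposition}

\begin{proof}
The family $\Psi$ consists of the integer translates of finitely many compactly supported functions. Let $\hat\zeta$ be the vector of the Fourier series of the corresponding coefficient sequences. Then
\[
\|g\|_2^2=\int_{[0,1]^2}\langle\Gamma\hat\zeta,\hat\zeta\rangle,
\]
where $\Gamma$ is a positive semidefinite matrix of trigonometric polynomials. If $\det\Gamma$ vanished identically, $\Gamma$ would annihilate a nonzero vector of trigonometric polynomials, contradicting \Cref{thm:lattice}. The smallest eigenvalue of $\Gamma$ is at least a positive multiple of $\det\Gamma$. By \eqref{eq:sublevel}, it is therefore at least $2C^{-1}s^{-q}$ outside a set of measure $1/(2s)$. Since $|\hat\zeta|^2\le s\|\zeta\|_2^2$, this set carries at most half of $\int|\hat\zeta|^2=\|\zeta\|_2^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that infinite smoothness excludes linear relations in three settings: for wavelets with arbitrary parameters, for confined shearlets with arbitrary parameters, and for all Schwartz shearlets on the standard grid with dilation $\diag(4,2)$. In the corresponding discrete shearlet systems, the lower frame bounds that appear in \cite{AFG26} are controlled by the sparsity alone. For the classical bandlimited generators, $\log(1/A_s)$ has exact order $s$. In particular, an estimate of the localization factor that contains $A_s^{-1/2}$, such as the one in \Cref{rem:localization}, is finite but cannot be polynomial for these generators.

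Several questions remain open. The exponent $12$ in \Cref{thm:gevrey} has not been optimized, and we do not know the true order of $A_s$ for compactly supported generators. Our lower frame bounds do not cover families that mix the two cones of a cone-adapted system. Finally, we do not know whether \Cref{thm:continuous} holds for every nonzero Schwartz generator. Already at a single scale, this asks whether a fixed configuration of time-frequency shifts, with exponential polynomials as coefficients, can be dependent for a whole interval of frequencies $\xi$.

\end{document}
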